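\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Hcal}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sa}{\mathsf a}
\newcommand{\st}{\mathsf t}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Even Spacing of Spectral Landmarks:\\ Holes, Clusters and Local Density\\ for Mat\'ern Kernels on Closed Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral alignment $F(Z)$ measures how far the leading $s$-dimensional eigenspace of a kernel lies from the span of its translates at $m$ landmarks $Z$. Schreiber observed numerically, for Gaussian kernels on the circle and the sphere, that minimizers of $F$ are evenly spaced. We prove even spacing for Mat\'ern kernels of every smoothness $\nu>0$, on every closed $d$-dimensional manifold with a smooth positive data density. No symmetry or spectral gap is assumed, and no constant depends on $s$ or $m$. (i) For all $m\ge s$, minimizers have covering radius $O(m^{-1/d})$ and boundedly many points in each ball of radius $m^{-1/d}$. For noninteger $\nu$, at most $\binom{\lfloor\nu\rfloor+d}{d}$ landmarks can come much closer together than this, so the mesh ratio is bounded when $\nu<1$. (ii) These conclusions hold for every set that cannot be improved by relocating a sufficiently large fixed number of landmarks. With a number depending on $\eps$, every such set is within a factor $1+\eps$ of the global optimum. (iii) When $m/s$ is large, every ball that is large compared with $m^{-1/d}$ holds the number of landmarks predicted by an explicit density, up to a factor $1\pm\eps$. On homogeneous spaces, with full eigenspaces retained, the minimizers are then nearly tight frames. Results (i)--(iii) also hold for the Nystr\"om trace error. The Gaussian kernel itself is not covered.
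\end{abstract}

\tableofcontents

\section{Introduction}

A kernel matrix on many data points is often too large to factor. The Nystr\"om method avoids this cost by working in the span $U_Z$ of the kernel translates at a set $Z$ of $m$ landmarks \cite{WS}. The classical measure of a landmark set is its trace error $T(Z)$, the integral of the squared power function. Schreiber \cite{Sch} proposed to minimize instead the \emph{spectral alignment}
\[
F(Z)=\sum_{j=1}^s\sin^2\theta_j ,
\]
where $\theta_j$ are the principal angles between $U_Z$ and the span $V_s$ of the first $s\le m$ eigenfunctions of the kernel.

The central finding of \cite{Sch} is experimental: the minimizers of $F$ come out evenly spaced. The accompanying theory shows that symmetric orbits are critical points and that, for $m=s$, tight sampling sets minimize an upper bound for $F$. Neither statement constrains a minimizer. Both also concern special configurations, which a general manifold does not possess.

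There are several reasons why even spacing is not automatic. The functional is not a pair energy, and the coefficients of the best approximations have no fixed sign. It stays bounded when landmarks collide, and for a smooth kernel colliding landmarks remain useful, because they sample derivatives. Finally, one large hole changes $F$ by a negligible fraction of its value. Even sharp asymptotics for $\inf F$ would therefore not exclude holes.

We prove even spacing for Mat\'ern kernels on closed manifolds, at the scale $h=m^{-1/d}$ of the individual landmarks. For every $m\ge s$, minimizers have no hole of radius larger than $Ch$ and at most $C$ points in any ball of radius $h$ (Theorem~\ref{thm:even}). If the smoothness $\nu$ is not an integer, a much smaller ball holds no more landmarks than there are derivatives of order below $\nu$. For $\nu<1$, which includes the exponential kernel, this means that the mesh ratio is bounded. It also follows, for every $\nu$ and $s$, that spectral landmarks have Nystr\"om error of optimal order at every point.

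The proofs move only boundedly many landmarks, so they apply to all sets that are stable under such exchanges. Our second result is that this stability also controls the value. Sets that resist exchanges of $N(\eps)$ landmarks are within a factor $1+\eps$ of the global infimum, and one is reached from a uniform net in $O(m)$ exchanges (Theorem~\ref{thm:global}).

The third result concerns large $m/s$. We determine the number of landmarks in every ball of radius at least a fixed multiple of $h$, up to a factor $1\pm\eps$ (Theorem~\ref{thm:local}). On a homogeneous space, with full eigenspaces retained, the eigenfunction sampling matrix of a minimizer is consequently close to a scaled isometry (Corollary~\ref{cor:frame}). A link of this kind between $F$ and tight frames for $m>s$ is noted as missing in \cite{Sch}. All three theorems are proved for $F$ and $T$ at once.

Some questions remain open. Our arguments use compactly supported functions in the native space, so they do not reach the Gaussian kernel used in the experiments of \cite{Sch}. We do not decide whether landmarks actually collide when $\nu\ge1$. For bounded $m/s$ we obtain the local number of landmarks only up to constant factors. We make no claim about local minima of gradient descent.

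\section{Background and Related Work}

Even spacing of minimizers is known for several simpler functionals. Gruber \cite{Gru} proved it for optimal quantizers, and Hardin, Saff and Whitehouse \cite{HSW} for hypersingular Riesz energies. We take from this line of work the idea of moving a point from a crowded place into a hole. There the effect of the move can be read from Voronoi cells or from a pair potential. Here it passes through the inverse of the whole Gram matrix.

In kernel approximation, control of the covering radius is tied to the \emph{supremum} of the power function \cite{DSW}, and points chosen greedily for that criterion are quasi-uniform for Sobolev kernels \cite{WSH}. Averaged criteria behave differently. The order of the quadrature error depends only on an integral norm of the distance to the nodes \cite{KS}, so sets of optimal order may have large holes. For equal-weight rules in $H^\tau$ of the sphere, optimal order gives the covering radius $O(h^{\tau/(\tau+d/2)})$ \cite{BDS}, which is weaker than $O(h)$. For the trace error with Gaussian covariance, optimal designs containing colliding pairs have been reported numerically \cite{Cra}. We know of no earlier proof of the bound $O(h)$ for minimizers of $F$ or $T$ in dimension $d\ge2$.

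Macroscopic limit densities go back to Sacks and Ylvisaker \cite{SY} for designs on an interval and to Zador \cite{Zad} for quantizers. The closest analogue of our problem is the compliance problem of Buttazzo, Santambrogio and Varchon \cite{BSV}, and the cell problem of Section~\ref{sec:density} is modeled on theirs. Equidistribution down to the microscopic scale was proved for Coulomb systems by Rota Nodari and Serfaty \cite{RNS}. Theorem~\ref{thm:global} is an analogue of the local search theorems for $k$-means \cite{CKM,FRS}.

\subsection{Setting and conventions}

Let $\Omega$ be a smooth, closed, connected Riemannian manifold of dimension $d\ge1$, scaled to unit volume. Let $d\mu=p\,dx$ be a probability measure with $p$ smooth and positive. Fix $\nu>0$ and put $\tau=\nu+d/2$. Throughout, $K$ is a kernel of \emph{Mat\'ern type}. By this we mean that $K>0$ pointwise and that $K$ is the kernel, with respect to $dx$, of $L^{-1}$, where $L$ is a positive definite, self-adjoint, classical pseudodifferential operator with principal symbol $|\xi|^{2\tau}$.

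The standard example is $L=(\ell^{-2}-\Delta)^\tau$ with a fixed bandwidth $\ell$. Up to a constant factor, the Euclidean Mat\'ern kernel of smoothness $\nu$ restricted to an embedded $\Omega$ is another. Its expansion along the diagonal makes it an elliptic classical operator of order $-2\tau$.

The native space is $\Hcal=H^\tau(\Omega)$, with inner product $\langle f,v\rangle=\int f\,Lv\,dx$ and norm $\|\cdot\|$. Lebesgue norms carry subscripts. As in \cite{Sch}, $(\lambda_i,\varphi_i)$ are the Mercer eigenpairs in $L^2(\mu)$, the functions $\psi_i=\sqrt{\lambda_i}\varphi_i$ are orthonormal in $\Hcal$, and $Q_s$ projects onto $V_s$. If $\lambda_s=\lambda_{s+1}$, any choice of eigenfunctions is allowed.

For a finite set $X$, let $\Pi_X$ project onto $U_X=\operatorname{span}\{K_x:x\in X\}$. The orthogonal complement $\Hcal_X$ consists of the functions vanishing on $X$. The power function is $P_X(x)=\|(I-\Pi_X)K_x\|$. The covering radius is $\delta_X$, and $X$ is \emph{$a$-dense} in a set if every point of that set is within $a$ of $X$. When no set is named we mean $\Omega$.

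Constants $c,C>0$ depend only on $\Omega$, $p$, $K$ and the parameters fixed in the statement at hand. They never depend on $s$ or $m$. We fix $r_0>0$ much smaller than the injectivity radius. Polynomials on a small ball are taken in normal coordinates.

\subsection{The Residual and Stable Sets}

By \cite{Sch}, both $F$ and $T(X)=\int P_X^2\,d\mu$ have the form
\[
J(X)=\sum_i\|(I-\Pi_X)u_i\|^2=\|g_X\|^2,\qquad g_X:=(I-\Pi_X)u .
\]
We regard $u=(u_i)$, the \emph{residual} $g_X$ and the \emph{source} $\rho=Lu$ as $\ell^2$-valued functions. The two cases carry the following parameters.

\begin{center}
\begin{tabular}{@{}lccccc@{}}
\toprule
$J$ & $u_i$ & $k$ & $S$ & $\sigma$ & $W$\\
\midrule
$F$ & $\psi_i,\ i\le s$ & $s^{1/d}$ & $k^{\tau+d/2}$ & $\tau$ & $|\rho|^2=p^2\sum_{i\le s}\varphi_i^2/\lambda_i$\\
$T$ & $\sqrt{\lambda_i}\,\psi_i,\ i\ge1$ & $1$ & $1$ & $\nu$ & $p$\\
\bottomrule
\end{tabular}
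\end{center}

For $J=T$ we set $s=1$ in all statements. Write $J_m$ for the infimum of $J$ over $m$-point sets, and put
\[
h=m^{-1/d},\qquad \omega=S^2h^{2\sigma+d}.
\]
Thus $\omega=(s/m)^{2+2\nu/d}$ for $F$ and $\omega=m^{-1-2\nu/d}$ for $T$. This will turn out to be the value of one landmark.

We call an $m$-point set $Z$ \emph{$N$-stable} if
\[
J(Z')\ge J(Z)-\omega/N\qquad\text{whenever } |Z'|\le m\text{ and }|Z\setminus Z'|\le N .
\]
The condition becomes stronger as $N$ grows. Every set with $J(Z)\le J_m+\omega/N$ satisfies it, so stable sets exist even if the infimum is not attained.

Two elementary facts compare different sets. If $X\subset X'$, then
\begin{equation}\label{eq:add}
J(X)-J(X')=\|\Pi_{X'}g_X\|^2 ,
\end{equation}
which equals $|g_X(x)|^2/P_X(x)^2$ when $X'=X\cup\{x\}$. For arbitrary $X,X'$ and a smooth function $\chi$ equal to $1$ on $X\setminus X'$,
\begin{equation}\label{eq:remove}
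J(X')-J(X)\le\|\chi g_{X'}\|^2 .
\end{equation}
Indeed, $v=(1-\chi)g_{X'}$ vanishes on $X\cup X'$, so $J(X)\ge2\langle u,v\rangle-\|v\|^2=J(X')-\|\chi g_{X'}\|^2$.

\begin{lemma}[Spectral estimates]\label{lem:spec}
Let $J=F$. Then $\lambda_s\asymp k^{-2\tau}$, and $\|f\|_{H^j}\le C_jk^j\|f\|_2$ for $f\in V_s$. Uniformly on $\Omega$,
\[
|\rho|\asymp S,\qquad|\nabla\rho|\le CkS,\qquad\|(I-Q_s)K_x\|\le Ck^{-\nu}.
\]
\end{lemma}
\begin{proof}
The elliptic operator $p^{-1/2}Lp^{-1/2}$ has eigenfunctions $\sqrt p\,\varphi_i$ and eigenvalues $1/\lambda_i$. The local Weyl law \cite{Hor} gives, uniformly in $x$,
\begin{equation}\label{eq:weyl}
\sum_{\lambda_i\ge1/t}p(x)\varphi_i(x)^2=(c_d+o(1))\,(t\,p(x))^{d/2\tau},\qquad t\to\infty .
\end{equation}
This yields the order of $\lambda_s$, the upper bound on $|\rho|$, and the lower bound for large $s$. For bounded $s$ the lower bound holds because $K>0$, so that $\varphi_1$ has no zeros.

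Elliptic regularity and interpolation give the $H^j$ bounds. By the Gagliardo--Nirenberg inequality, $\|\nabla f\|_\infty\le Ck^{1+d/2}\|f\|_2$ on $V_s$. Hence $\sum_{i\le s}|\nabla\varphi_i|^2\le Ck^{d+2}$, which bounds $\nabla\rho$. Finally, $f\perp V_s$ implies $\|f\|_2\le Ck^{-\tau}\|f\|$, and so $\|f\|_\infty\le C\|f\|_2^{\nu/\tau}\|f\|^{1-\nu/\tau}\le Ck^{-\nu}\|f\|$.
\end{proof}

\section{Locality of the Residual}\label{sec:locality}

To estimate the effect of moving a few landmarks, we need to know that the residual near a point is determined mostly by the landmarks near that point. This section proves such a statement without any assumption on their separation.

\subsection{Zeros and Cutoffs}

We use the Bramble--Hilbert lemma for real orders \cite{DS}. If $t>d/2$ and $\mathsf p$ is the $L^2$ projection of $f$ onto the polynomials of degree less than $t$ on a small ball $B$ of radius $r$, then
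\begin{equation}\label{eq:BH}
\sup_B|f-\mathsf p|\le Cr^{t-d/2}\|f\|_{H^t}.
\end{equation}
We also use the sampling inequalities of \cite{NWW,ALT}, applied in a finite atlas. If $X$ is $a$-dense and $f\in\Hcal_X$, then
\begin{equation}\label{eq:zeros}
\|f\|_2\le Ca^\tau\|f\|,\qquad\|f\|_\infty\le Ca^\nu\|f\| .
\end{equation}
If $X$ is only $a$-dense in $B(x,2r)$, with $a\le cr$, the same bounds hold with the left sides taken over $B(x,r)$.

For a bounded function $\chi$, let $g_X^\chi=(I-\Pi_X)L^{-1}(\chi\rho)$ be the residual of the source $\chi\rho$. If \eqref{eq:zeros} holds on the support of $\chi$, then
\begin{equation}\label{eq:source}
\|g_X^\chi\|\le CSa^\sigma\|\chi\|_2 .
\end{equation}
For $F$, this follows by summing the squares of the bounds $|\int\chi\rho_if|\le Ca^\tau\|\chi\rho_i\|_2\|f\|$ for $f\in\Hcal_X$. For $T$ we have $\rho_i=p\varphi_i$, and Parseval's identity gives $\|g_X^\chi\|^2=\int\chi^2P_X^2\,d\mu$.

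A smooth function $\chi$ is \emph{adapted} to $B(x,r)$ if it is supported in $B(x,2r)$ and $|\nabla^j\chi|\le C_jr^{-j}$ for all $j$. Let $\chi_{x,r}$ be an adapted function with a fixed radial profile, with values in $[0,1]$ and equal to $1$ on $B(x,r)$. We measure the local size and the tail of $f$ by
\[
\sa=r^{-\tau}\|f\|_{L^2(B(x,6r))},\qquad
\st=r^{\tau+d/2}\int_{\dist(x,y)>3r}\frac{|f(y)|\,dy}{\dist(x,y)^{d+2\tau}} .
\]
Put $\gamma=1/(2\tau)\in(0,1)$.

\begin{lemma}[Cutoffs]\label{lem:cut}
Let $r\le r_0$ and let $\chi$ be adapted to $B(x,r)$. For scalar or $\ell^2$-valued $f,v\in\Hcal$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\|\chi\|\le Cr^{-\nu}$, $\ \|L\chi\|_1\le Cr^{-2\nu}$, and $\|\chi f\|\le C\|f\|+Cr^{-\tau}\|f\|_{L^2(B(x,3r))}$.
\item If $f$ is supported in $B(x,6r)$, then $\|f\|_2\le Cr^\tau\|f\|$, and in normal coordinates $\|f\|=(1+O(r))\|(-\Delta)^{\tau/2}f\|_{L^2(\R^d)}$.
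\item $|\langle\chi f,v\rangle-\langle f,\chi v\rangle|\le C\sa^\gamma\|\chi_{x,3r}f\|^{1-\gamma}\big(\|v\|+r^{-\tau}\|v\|_2\big)+C\,\st\,r^{-\tau}\|\chi v\|_2$.
\end{enumerate}
\end{lemma}

The proof is a rescaling of standard estimates and is given in Appendix~\ref{app:cut}.

\subsection{The Local Energy Bound}

Let $[f]_r=\sup_y\|\chi_{y,r}f\|$. A partition of unity and parts (a), (b) of Lemma~\ref{lem:cut} give $\|\chi_{x,jr}f\|\le C[f]_r$ for bounded $j\ge1$. If $X$ is $a$-dense and $f\in\Hcal_X$, we may apply \eqref{eq:zeros} to each $\chi_{y,r}f$. Summing over a cover by balls of radius $r$ gives
\begin{equation}\label{eq:tail}
\sa+\st\le C(a/r)^\tau[f]_r .
\end{equation}

\begin{proposition}[Locality]\label{prop:loc}
Fix $A$. Let $X$ be $a$-dense, with $a\le Ar$ and $r\le r_0$. Then, for $\chi$ adapted to $B(x,r)$,
\[
[g_X]_r\le CSa^\sigma r^{d/2},\qquad
\|\chi g_X-g_X^\chi\|\le C(a/r)^{1/2}\,Sa^\sigma r^{d/2}.
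\]
\end{proposition}
\begin{proof}
Write $g=g_X$. For $v\in\Hcal_X$ we have $\chi v\in\Hcal_X$, and therefore
\begin{equation}\label{eq:test}
\langle g^\chi,v\rangle=\langle u,\chi v\rangle=\langle g,\chi v\rangle .
\end{equation}
Take $v=\chi g-g^\chi$ in Lemma~\ref{lem:cut}(c), and use \eqref{eq:zeros} and \eqref{eq:tail}. Since $\gamma\tau=1/2<\tau$, this gives
\[
\|\chi g-g^\chi\|\le C(a/r)^{1/2}[g]_r .
\]
It remains to bound $[g]_r$, which is finite. With $\chi=\chi_{y,r}$ and \eqref{eq:source}, the last display yields
\[
[g]_r\le CSa^\sigma r^{d/2}+C(a/r)^{1/2}[g]_r .
\]
If $a\le c_0r$ for a small constant $c_0$, we absorb the last term. Otherwise $r'=a/c_0$ is comparable with $r$. If $r'\le r_0$, we use $[g]_r\le C[g]_{r'}$. If $r'>r_0$, then $r\ge c$, and $[g]_r\le C\|g\|\le CSa^\sigma$ by \eqref{eq:source} with $\chi=1$.
\end{proof}

Taking $v=\chi g$ in \eqref{eq:test} and Lemma~\ref{lem:cut}(c) gives a Caccioppoli inequality. It holds for every $r\le r_0$, including radii far below $a$:
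\begin{equation}\label{eq:cacc}
\|\chi g\|^2\le C\|g^\chi\|\,\|\chi_{x,3r}g\|+C\sa^\gamma\|\chi_{x,3r}g\|^{2-\gamma}+C\,\st\,\sa .
\end{equation}

\begin{remark}[Derivative conditions]\label{rem:jets}
In \eqref{eq:remove}, \eqref{eq:source}, Proposition~\ref{prop:loc} and \eqref{eq:cacc}, the space onto which $u$ is projected need not have the form $\Hcal_X$. The proofs use only that it is closed, that it is preserved by smooth multipliers, and that its elements vanish on the set in question.
\end{remark}

\section{Evenly Spaced Minimizers}\label{sec:even}

We can now state the main result. Let $n_\nu=\binom{\lfloor\nu\rfloor+d}{d}$.

\begin{theorem}[No holes and no large clusters]\label{thm:even}
Let $K$ be of Mat\'ern type and let $J$ be $F$ or $T$. There are $N_0,c,C$ such that, for all $m\ge s\ge1$, every $N_0$-stable set $Z$ of $m$ landmarks satisfies
\[
\boxed{\ \delta_Z\le Ch\qquad\text{and}\qquad|Z\cap B(x,h)|\le C\quad\text{for all }x\in\Omega.\ }
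\]
Moreover $cm\omega\le J_m\le J(Z)\le Cm\omega$. If $\nu$ is not an integer, then $|Z\cap B(x,ch)|\le n_\nu$ for all $x$.
\end{theorem}

For $\nu<1$ we have $n_\nu=1$. Stable sets are then $ch$-separated, so their mesh ratio is bounded, and the infimum $J_m$ is attained by compactness.

For every $\nu$, the theorem gives $F_m\asymp s(s/m)^{1+2\nu/d}$. By \eqref{eq:zeros}, a stable set for $F$ also satisfies $\sup P_Z^2\le Cm^{-2\nu/d}\le CT_m$, whatever the value of $s$. For comparison, the sandwich bound $T\le\sum_{i>s}\lambda_i+\lambda_1F$ of \cite{Sch} does not tend to zero when $s$ is fixed or when $s=m$.

The proof has two steps. The first excludes holes wider than the wavelength $1/k$ of the eigenfunctions in $V_s$. The second works below that wavelength.

\subsection{Holes Wider than the Wavelength}

In this subsection $J=F$. No landmark can lower $F$ by more than $1$, however large the hole it fills. When $m$ is comparable with $s$, gains and losses therefore have the same order, and we have to compare constants. We show that in a large hole each new landmark gains almost $1$, while some landmarks can always be deleted at an average cost bounded away from $1$.

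Let $n_0$ be the dimension of the space of polynomials of degree less than $2\tau$.

\begin{lemma}[Deletion]\label{lem:delete}
There are $s_0$ and $c_1>0$ such that, if $|X|\ge s\ge s_0$, some $Y\subset X$ with $|Y|=n_0+1$ satisfies
\[
F(X\setminus Y)\le F(X)+n_0+1-c_1 .
\]
\end{lemma}
\begin{proof}
By the pigeonhole principle, some ball $B(x,r)$ with $r=C/k\le r_0$ contains a set $Y$ of $n_0+1$ points of $X$. The space $E=U_X\ominus U_{X\setminus Y}$ has dimension $n_0+1$, and its elements vanish on $X\setminus Y$. Choose a unit vector $f\in E$ that is $L^2$-orthogonal on $B(x,3r)$ to the polynomials of degree less than $\tau$. By \eqref{eq:BH}, $|f|\le Cr^\nu$ on that ball.

For small $\eta$, let $\phi=1-\prod_{y\in Y}(1-\chi_{y,\eta r})$. Then $\|\phi f\|_1\le C\eta^dr^{\tau+d/2}$, and $\|\phi f\|\le C_\eta$ by Lemma~\ref{lem:cut}(a). The function $f-\phi f$ vanishes on $X$, so it is orthogonal to $f$. Also $|LQ_sf|\le|\rho|\le Ck^{\tau+d/2}$. Hence
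\[
1=\langle Q_sf,\phi f\rangle+\langle f-Q_sf,\phi f\rangle\le C\eta^d+C_\eta\|f-Q_sf\| .
\]
Fixing $\eta$ small gives $\|f-Q_sf\|^2\ge c_1$. The increase in $F$ is the trace of $Q_s$ compressed to $E$, which is at most $n_0+\|Q_sf\|^2$.
\end{proof}

\begin{lemma}[Insertion]\label{lem:insert}
For every $n>n_0$ there is $A$ with the following property. If $r=A/k\le r_0$ and $X$ misses $B(x,2r)$, then some $Y\subset B(x,r)$ with $|Y|=n$ satisfies
\[
F(X\cup Y)\le F(X)-(n-n_0-1).
\]
\end{lemma}
\begin{proof}
Put $t=\sqrt A/k$, and choose $n$ points $Y\subset B(x,t)$ at mutual distances at least $t/n$. Let $E$ consist of the functions $f=\sum_{y\in Y}c_yK_y$ for which $\sum_yc_y\mathsf p(y)=0$ for all polynomials $\mathsf p$ of degree less than $2\tau$. Then $\dim E\ge n-n_0$. We show that a unit vector $f\in E$ lies almost in $V_s$ and is almost orthogonal to $U_X$.

Testing $f$ against a bump at $y$ gives $|c_y|\le C_nt^{-\nu}$. By Lemma~\ref{lem:spec},
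\[
\|f-Q_sf\|\le C_n(kt)^{-\nu}.
\]
For $b\in L^2$ we have $\int fb\,dx=\sum_yc_y(L^{-1}b)(y)$. Applying \eqref{eq:BH} of order $2\tau$ to $L^{-1}b$ shows that $\|f\|_2\le C_nt^\tau$.

Let $\chi=\chi_{x,r}$ and $v=(1-\chi)f$. Since $v=f$ on $X$, we have $\|\Pi_Xf\|\le\|v\|$. Since $v=0$ on $Y$, we have $\langle f,v\rangle=\langle f,\chi v\rangle=0$. For $f$, both $\sa$ and $\st$ are at most $Cr^{-\tau}\|f\|_2\le C_n(t/r)^\tau$. Lemma~\ref{lem:cut} therefore gives
\[
\|v\|^2=\langle f,\chi v\rangle-\langle\chi f,v\rangle\le C_n(t/r)^{1/2}.
\]

Put $\Pi'=\Pi_{X\cup Y}-\Pi_X$, so that $\Pi'f=f-\Pi_Xf$. As $kt=r/t=\sqrt A$, we have $\|Q_s\Pi'f\|\to1$ uniformly as $A\to\infty$. The decrease in $F$ is $\|Q_s\Pi'\|_{HS}^2$, and summing over an orthonormal basis of $E$ finishes the proof.
\end{proof}

\begin{proposition}\label{prop:wave}
For $N_0$ large enough and all $m\ge s$, every $N_0$-stable set has $\delta_Z\le C/k$.
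\end{proposition}
\begin{proof}
Choose an integer $j$ with $jc_1\ge n_0+2$, put $n=j(n_0+1)$, and take $A$ from Lemma~\ref{lem:insert}. The claim is trivial for bounded $s$, so assume $s\ge s_0$ and $A/k\le r_0$. If $\delta_Z>2A/k$, insert $n$ points by Lemma~\ref{lem:insert} and then apply Lemma~\ref{lem:delete} $j$ times. We again have $m$ points, and at most $n$ points of $Z$ have been removed. The value of $F$ has dropped by at least $jc_1-n_0-1\ge1\ge\omega$. This contradicts stability once $N_0\ge n$.
\end{proof}

For $J=T$ the proposition is trivial, since $k=1$.

\subsection{Trading a Cluster for a Hole}

We return to both functionals. In the next three lemmas $A$ is fixed, $r\le r_0$, the set $X$ is $Ar$-dense, and
\[
M=Sr^{\sigma+d/2}.
\]

\begin{lemma}[The value of one point]\label{lem:gain}
If $r\le A/k$ and $X$ misses a ball $B(x,r)$, there is a point $x_0$ with $J(X\cup\{x_0\})\le J(X)-cM^2$.
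\end{lemma}
\begin{proof}
Let $b=\chi_{x,cr}$ with $c$ small. Since $b\in\Hcal_X$, we have the identity of vectors $\int\rho\,b=\int g_X\,Lb$. For $F$ the left side has length at least $cSr^d$, by Lemma~\ref{lem:spec}. For $T$ its length is $\|b\|_{L^2(\mu)}\ge cr^{d/2}$. In both cases, the bound $\|Lb\|_1\le Cr^{-2\nu}$ produces a point $x_0$ with $|g_X(x_0)|\ge cSr^{\sigma+\tau}$. By \eqref{eq:zeros}, $P_X(x_0)\le Cr^\nu$. Now apply \eqref{eq:add}.
\end{proof}

\begin{lemma}[Replacing a cluster by a net]\label{lem:net}
For every $\eps>0$ there is $n$ such that, for each $x$, some set $Y$ with $|Y|\le n$ satisfies
\[
J\big((X\setminus B(x,r))\cup Y\big)\le J(X)+\eps M^2 .
\]
\end{lemma}
\begin{proof}
Let $Y$ be $\eta r$-dense in $B(x,12r)$, with $|Y|\le C\eta^{-d}$. The new set is $(A+1)r$-dense. Let $g$ be its residual and let $\chi=\chi_{x,r}$. By Proposition~\ref{prop:loc} and \eqref{eq:tail}, $[g]_r$ and $\st$ are at most $CM$, with $C$ independent of $\eta$. The local form of \eqref{eq:zeros}, applied to $\chi_{x,6r}g$, gives $\sa\le C\eta^\tau M$. Likewise \eqref{eq:source} gives $\|g^\chi\|\le C\eta^\sigma M$. By \eqref{eq:cacc}, $\|\chi g\|^2\le\eps M^2$ for small $\eta$, and \eqref{eq:remove} applies.
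\end{proof}

For very small clusters the number of replacement points can be made explicit. We use Hardy's inequality \cite{Yaf}: if $\nu$ is not an integer and $f\in H^\tau(\R^d)$ vanishes at $0$ together with its derivatives of order less than $\nu$, then $\int|f|^2|y|^{-2\tau}dy\le C\|(-\Delta)^{\tau/2}f\|_2^2$.

\begin{lemma}[Replacing a small cluster by derivatives]\label{lem:jet}
Suppose $\nu$ is not an integer. For every $\eps>0$ there is $\eta>0$ such that, for each $x$, some set $Y$ with $|Y|=n_\nu$ satisfies
\[
J\big((X\setminus B(x,\eta r))\cup Y\big)\le J(X)+\eps M^2 .
\]
\end{lemma}
\begin{proof}
Put $X_0=X\setminus B(x,\eta r)$. Let $g$ be the projection of $u$ onto the functions in $\Hcal_{X_0}$ whose derivatives of all orders $0,\dots,\lfloor\nu\rfloor$ vanish at $x$. These functions vanish on an $(A+1)r$-dense set, so $[g]_r\le CM$ by Remark~\ref{rem:jets}. Hardy's inequality for $\chi_{x,r}g$ gives
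\begin{equation}\label{eq:hardy}
\int_{B(x,r)}|g(y)|^2\dist(x,y)^{-2\tau}dy\le CM^2 .
\end{equation}

Write $\sa(t)$ and $\st(t)$ for the local size and the tail of $g$ at radius $t$. By \eqref{eq:hardy}, the sum of $\sa(t)^2$ over dyadic $t\le r/9$ is at most $CM^2$. Hence some $t\in[\eta r,\sqrt\eta\,r]$ has $\sa(t)^2\le CM^2/|\log\eta|$.

We bound the other terms of \eqref{eq:cacc} at this radius, with $\chi=\chi_{x,t}$. Lemma~\ref{lem:cut}(a), applied to $\chi_{x,r}g$, and \eqref{eq:hardy} give $\|\chi_{x,3t}g\|\le CM$. The part of $\st(t)$ inside $B(x,r)$ is at most $CM$ by Cauchy--Schwarz and \eqref{eq:hardy}, and the remaining part is at most $C[g]_r$. By \eqref{eq:source}, $\|g^\chi\|\le C\eta^{d/4}M$. For small $\eta$, \eqref{eq:remove} and \eqref{eq:cacc} thus give $\|g\|^2\le J(X)+\eps M^2/2$.

Finally, take a set of $n_\nu$ points that is unisolvent for polynomials of degree at most $\lfloor\nu\rfloor$, and let $Y$ be a copy of it that shrinks to $x$. Since $\Hcal$ embeds in the H\"older space $C^\nu$, each derivative of order at most $\lfloor\nu\rfloor$ at $x$ is a norm limit of combinations of evaluations on $Y$. Therefore $\limsup J(X_0\cup Y)\le\|g\|^2$, and a small enough copy will do.
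\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:even}]
Let $r=\min(\delta_Z,r_0)$. Then $Z$ is $Cr$-dense and misses an open ball of radius $r$. Volume comparison and Proposition~\ref{prop:wave} give $ch\le r\le C/k$. By Lemma~\ref{lem:gain}, some $X=Z\cup\{x_0\}$ has $J(X)\le J(Z)-c_2M^2$. Note that $M^2\ge c\omega$.

Take $n$ from Lemma~\ref{lem:net} with $\eps=c_2/2$. Suppose that a ball $B$ of radius $r$ contains $n+1$ points of $Z$. Remove these points from $X$ and add the set $Y$ of the lemma. The result has at most $m$ points and contains $(X\setminus B)\cup Y$. Its value is therefore at most $J(Z)-c_2M^2/2$, which contradicts stability for large $N_0$.

So every ball of radius $r$ holds at most $n$ landmarks. Covering $\Omega$ by $Cr^{-d}$ such balls gives $r\le Ch$, which proves both boxed bounds. The same exchange with Lemma~\ref{lem:jet} gives the bound $n_\nu$.

By \eqref{eq:source}, $J(Z)\le CS^2h^{2\sigma}=Cm\omega$. Every set of at most $2m$ points misses a ball of radius $ch$. We can therefore apply Lemma~\ref{lem:gain} $m$ times in succession, starting from $Z$ and gaining $c\omega$ each time. Hence $J(Z)\ge cm\omega$. Applying this to a minimizing sequence gives the lower bound on $J_m$.
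\end{proof}

\section{The Exchange Algorithm}\label{sec:algorithm}

Consider the following procedure. Start from any $Ch$-dense set of $m$ points. As long as relocating at most $N$ landmarks can lower $J$ by more than $\omega/N$, do so. By \eqref{eq:source} the initial value is at most $Cm\omega$, so the procedure stops after at most $CNm$ exchanges. Its output is $N$-stable, because adding points never increases $J$. Although $J$ is not convex, the output is nearly optimal.

\begin{theorem}[Stable sets are nearly optimal]\label{thm:global}
Let $K$ be of Mat\'ern type and let $J$ be $F$ or $T$. For every $\eps>0$ there is $N$ such that, for all $m\ge s\ge1$, every $N$-stable set $Z$ of $m$ landmarks satisfies
\[
\boxed{\ J(Z)\le(1+\eps)J_m.\ }
\]
\end{theorem}

The reason is that $J$ is almost additive over regions that hold many landmarks. A \emph{cube} $D$ with center $x$ and side $r$ is the image under $\exp_x$ of an open Euclidean cube of side $r$ centered at $0$. We write $\E$ for the average over a uniformly random center and orientation. Uniformly in $y$, we have $\E\,1_D(y)=(1+o(1))r^d$ as $r\to0$.

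Let $J_D(X)$ be the squared norm of the projection of $u$ onto the functions in $\Hcal_X$ that vanish outside $D$. It depends only on $X\cap D$.

\begin{lemma}[Additivity]\label{lem:add}
Let $X$ and $X'$ be $a$-dense, and put $\Theta=S^2a^{2\sigma}r^d$. Then $J_D(X)\le C\Theta$. As $r\to0$ and $a/r\to0$, uniformly in $s$, $D$ and the sets:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item if $X$ and $X'$ agree outside $D$, then $J(X)-J(X')=J_D(X)-J_D(X')+o(\Theta)$;
\item $\E J_D(X)=r^dJ(X)+o(\Theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $g=g_X$ and $G=g_X^{1_D}$. The functions $u$ and $G$ have the same projection onto the space that defines $J_D(X)$. Hence $J_D(X)\le\|G\|^2\le C\Theta$.

Fix $\eta>0$. Take smooth cutoffs $0\le\chi_-\le1_D\le\chi_+\le1$, with fixed profiles in the coordinates of the cube, that differ only on a set of volume $\eta^2r^d$. For $a/r$ small enough, Proposition~\ref{prop:loc} and \eqref{eq:source} give
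\[
\|\chi_\pm g-G\|\le C\eta\,\Theta^{1/2}.
\]
The function $\chi_-g$ lies in the space that defines $J_D(X)$. Therefore $\|G\|^2=J_D(X)+O(\eta^2\Theta)$.

For (a) we may assume $X\subset X'$, by comparing both sets with their union. Then $g=\chi_+g$ on $X'$, and \eqref{eq:add} gives
\[
J(X)-J(X')=\|\Pi_{X'}(\chi_+g)\|^2=\|\Pi_{X'}G\|^2+O(\eta\Theta)=\|g_X^{1_D}\|^2-\|g_{X'}^{1_D}\|^2+O(\eta\Theta).
\]
For (b), note that
\[
J_D(X)=\langle g^{\chi_-},\chi_-g\rangle+O(\eta\Theta)=\langle g^{\chi_-^2},g\rangle+O(\eta\Theta).
\]
The last inner product is linear in $\chi_-^2$, and $\E\chi_-^2=(1+O(\eta))r^d$ uniformly for small $r$. By \eqref{eq:source}, its average is $r^dJ(X)+O(\eta\Theta)$. Since $\eta$ is arbitrary, both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Suppose that for some $\eps\in(0,1)$ the claim fails along a sequence of $N$-stable sets with $N\to\infty$. If $m\le N$, stability gives $J(Z)\le J_m+\omega/N$. Since $J_m\ge cm\omega$, we eventually have $m>N$.

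We first construct a competitor with spare points. Take a set $Z^*$ with $J(Z^*)\le J_m+\omega/N$. By Theorem~\ref{thm:even}, it is $Ah$-dense for a constant $A$ and has boundedly many points in each ball of radius $h$. For small $\eta$, we can therefore delete $\lfloor\eta m\rfloor$ of its points, at mutual distances greater than $5Ah$. Each deleted point has a retained point within $3Ah$, so the set remains $4Ah$-dense throughout. By \eqref{eq:remove} and Proposition~\ref{prop:loc}, each deletion costs at most $C\omega$. With $\eta=c\eps$ we obtain a set $X$ such that
\[
|X|\le(1-c\eps)m,\qquad J(X)\le J(Z)-c\eps m\omega .
\]

For a cube $D$ of side $r=Rh$, put
\[
\xi=J_D(Z)-J_D(X),\qquad\zeta=|Z\cap D|-|X\cap D| .
\]
Then $|\xi|\le CR^d\omega$ and $|\zeta|\le CR^d$. Fix $R$ large in terms of $\eps$, so that $r\to0$ along the sequence. By Lemma~\ref{lem:add}(b), eventually $\E\xi\ge c\eps R^d\omega$, and also $\E\zeta\ge c\eps R^d$.

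Draw $n=\lceil C\eps^{-2}\rceil$ independent cubes. By Chebyshev's inequality, with probability at least $1/2$ the sums of $\xi$ and of $\zeta$ both exceed half their means. The cubes are disjoint with probability tending to $1$. Fix an outcome with both properties.

Now replace $Z\cap D$ by $X\cap D$, one cube at a time. All intermediate sets are $Ch$-dense, with $C$ independent of $R$, because a point within $Ah$ of a cube is within $Ch$ of a ball of radius $4Ah$ inside that cube. If $R$ was chosen large enough, Lemma~\ref{lem:add}(a) shows that $J$ drops by at least $c\eps nR^d\omega$. The final set has at most $m$ points, and at most $CnR^d$ points of $Z$ were removed. For large $N$ this contradicts stability.
\end{proof}

\section{The Local Density of the Landmarks}\label{sec:density}

Theorem~\ref{thm:even} determines the number of landmarks in a large ball up to constant factors. When many landmarks fit into one wavelength, the constant can be identified. Define the probability density
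\[
w=\frac{W^{d/(d+2\sigma)}}{\int_\Omega W^{d/(d+2\sigma)}dx}.
\]
By Lemma~\ref{lem:spec}, $W\asymp S^2$, $w\asymp1$ and $|\nabla w|\le Ck$.

\begin{theorem}[Local equidistribution]\label{thm:local}
Let $K$ be of Mat\'ern type and let $J$ be $F$ or $T$. For every $\eps>0$ there is $N$ such that, if $m\ge Ns$ and $Z$ is $N$-stable, then every geodesic ball $B$ of radius at least $Nh$ satisfies
\[
\boxed{\ (1-\eps)\,m\int_Bw\,dx\ \le\ |Z\cap B|\ \le\ (1+\eps)\,m\int_Bw\,dx.\ }
\]
\end{theorem}

For the trace error, $w$ is proportional to $p^{d/(d+2\nu)}$. For the alignment, $w$ depends on $s$. Partial summation in \eqref{eq:weyl} shows that $W$ becomes proportional to $p^{1+d/2\tau}$ as $s\to\infty$, so $w$ converges uniformly to the same density. When $s$ and $m/s$ are both large, the two criteria therefore allocate landmarks in nearly the same way, with no need for a spectral gap.

\subsection{The Cell Problem}

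Let $Y$ be a finite subset of the open unit cube. Consider the functions in $H^\tau(\R^d)$ that vanish on $Y$ and outside the cube, with the norm $\|(-\Delta)^{\tau/2}f\|_2$. For an orthonormal basis $(f_j)$ of this space, set
\[
e(Y)=\sum_j\Big(\int f_j\Big)^2\quad\text{if }J=F,\qquad e(Y)=\sum_j\int f_j^2\quad\text{if }J=T .
\]
Adding points does not increase $e$. If $Y$ is $a$-dense in the cube, the sampling inequalities give $e(Y)\le Ca^{2\sigma}$.

Let $X$ be $a$-dense, let $D$ have center $x$ and side $r$, and let $Y$ be $X\cap D$ rescaled to the unit cube. As $kr\to0$,
\begin{equation}\label{eq:freeze}
J_D(X)=W(x)\,r^{2\sigma+d}e(Y)+o(\Theta).
\end{equation}
Indeed, the two norms agree up to a factor $1+o(1)$ by Lemma~\ref{lem:cut}(b). For $T$ it remains only to freeze $p$ and the volume element. For $F$, freezing $\rho$ and the volume element changes the source by $o(S)$. By \eqref{eq:zeros}, this changes $J_D(X)^{1/2}$ by $o(Sa^\tau r^{d/2})$.

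\begin{lemma}[The cell constant]\label{lem:cell}
Let $q=2\sigma/d$ and $e_n=\inf_{|Y|\le n}e(Y)$. Then $\kappa=\lim n^qe_n$ exists, and $0<\kappa<\infty$.
\end{lemma}
\begin{proof}
A grid shows that $e_n\le Cn^{-q}$. Conversely, $n$ points miss $n$ disjoint balls of radius $cn^{-1/d}$ in the cube. For $F$, the sum of bumps in these balls has integral at least $c$ and norm at most $Cn^{\tau/d}$. For $T$, the individual bumps show that $\sum_jf_j^2\ge cn^{-2\nu/d}$ on a set of measure $c$. In both cases $e_n\ge cn^{-q}$.

Fix $\eta>0$. Adding a grid to a nearly optimal set gives, for large $n$, a set $Y$ with
\begin{equation}\label{eq:pattern}
|Y|\le(1+\eta)n,\qquad e(Y)\le(1+\eta)e_n,\qquad Y\text{ is }C_\eta n^{-1/d}\text{-dense in the cube}.
\end{equation}
Let $Y^{(j)}$ consist of a scaled copy of $Y$ in each of $j^d$ equal subcubes.

We apply Lemma~\ref{lem:add}(a) and \eqref{eq:freeze} on the flat torus with $L=(1-\Delta)^\tau$ and $p=s=1$, where $W=1$. Place $Y^{(j)}$ in a tiny cube, and complete it outside to an equally dense set. Now add an arbitrarily fine grid inside the subcubes, which makes all the cell values negligible. We may compute the resulting change in $J$ for the whole cube at once, or for one subcube at a time. Comparing the two results gives
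\[
j^{2\sigma}e(Y^{(j)})=e(Y)+o(n^{-q})\qquad(n\to\infty),
\]
uniformly in $j$. Letting $j\to\infty$ and using the monotonicity of $e_n$, we obtain
\[
\limsup_{l\to\infty}l^qe_l\le(1+\eta)^{1+q}\liminf_{n\to\infty}n^qe_n .
\]
Finally let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Consider any sequence of $N$-stable sets with $m\ge Ns$ and $N\to\infty$. Put $R=N^{1/(2d)}$ and $r=Rh$. Then $R\to\infty$, $kr\to0$ and $R^d=o(N)$. All error terms below are uniform over cubes of side $r$.

Let $D_1,D_2$ be disjoint cubes with centers $x_1,x_2$. By Theorem~\ref{thm:even}, $n_i=|Z\cap D_i|\asymp R^d$. Put $n=n_1+n_2$ and $t_i=w(x_i)/(w(x_1)+w(x_2))$. Fix $\eta>0$, and replace $Z\cap D_i$ by a set as in \eqref{eq:pattern} with parameter $\lfloor t_in/(1+\eta)\rfloor$. This move is allowed in the definition of stability, and the sets involved are $C_\eta h$-dense. Lemma~\ref{lem:add}(a), \eqref{eq:freeze} and Lemma~\ref{lem:cell} therefore give
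\[
\sum_{i=1}^2W(x_i)(n_i/n)^{-q}\le(1+\eta)^{1+q}\sum_{i=1}^2W(x_i)\,t_i^{-q}+o(S^2).
\]
The function $t\mapsto W(x_1)t^{-q}+W(x_2)(1-t)^{-q}$ has its minimum at $t_1$, and its second derivative is at least $cS^2$. As $\eta$ is arbitrary, $n_i/n=t_i+o(1)$.

Two overlapping cubes can be compared with a third. Hence $|Z\cap D|/w(x)$ is the same for all cubes, up to a factor $1+o(1)$. Since $\E|Z\cap D|=(1+o(1))mr^d$, we conclude that
\begin{equation}\label{eq:cubes}
|Z\cap D|=(1+o(1))\,mr^dw(x).
\end{equation}

Let $B$ have radius $t\ge Nh$. Integrate \eqref{eq:cubes} over all orientations and over centers in the concentric balls of radii $t+dr$ and $t-dr$. This bounds $|Z\cap B|$ from above and from below. As $r/t\to0$, the ratio of the volumes of the two balls tends to $1$ by Bishop--Gromov comparison. Since $w\asymp1$, the theorem follows.
\end{proof}

\subsection{Tight Frames}

Let $\Phi_{ji}=\varphi_i(z_j)$, $i\le s$, be the eigenfunction sampling matrix. In the homogeneous setting of \cite{Sch}, the sampled eigenfunctions form a tight frame when $\Phi^\top\Phi=mI$. Minimizers of $F$ approach this identity, uniformly in $s$.

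\begin{corollary}[Minimizers are nearly tight]\label{cor:frame}
Let $K$ be of Mat\'ern type. For every $\eps>0$ there is $N$ such that, if $m\ge Ns$ and $Z$ is $N$-stable for $F$, then
\[
\Big|\frac1m\sum_{z\in Z}\frac{p(z)}{w(z)}f(z)^2-\int f^2d\mu\Big|\le\eps\int f^2d\mu\qquad\text{for all }f\in V_s .
\]
If a transitive group of isometries preserves $K$ and $\mu$, and $\lambda_s>\lambda_{s+1}$, this reads
\[
(1-\eps)\,mI\preceq\Phi^\top\Phi\preceq(1+\eps)\,mI .
\]
\end{corollary}
\begin{proof}
Keep the notation of the last proof, and put $G=f^2p/w$. Averaging over cubes and using \eqref{eq:cubes} gives
\[
\frac1m\sum_{z\in Z}G(z)=(1+o(1))\int Gw\,dx+O\Big(r\int\sup_{B(x,dr)}|\nabla G|\,dx\Big).
\]
We have $|\nabla G|\le Ck(f^2+k^{-2}|\nabla f|^2)$. Apply the Sobolev inequality on balls of radius $r_0/k$ and integrate over their centers. By Lemma~\ref{lem:spec}, the error term is at most
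\[
Ckr\sum_{j\le d+1}k^{-2j}\|f\|_{H^j}^2\le Ckr\|f\|_2^2=o(1)\|f\|_2^2 .
\]
In the homogeneous case $p$ and $W$ are invariant under the group, so $p=w=1$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{WS} C. Williams and M. Seeger. Using the Nystr\"om method to speed up kernel machines. \emph{Adv. Neural Inf. Process. Syst.} 13, 2001.
\bibitem{Sch} J. Schreiber. Spectral landmarks: alignment of landmark kernel translates with the leading eigenfunctions of a kernel operator. arXiv:2611.20336, 2026.
\bibitem{Gru} P. M. Gruber. Optimum quantization and its applications. \emph{Adv. Math.} 186, 2004.
\bibitem{HSW} D. P. Hardin, E. B. Saff and J. T. Whitehouse. Quasi-uniformity of minimal weighted energy points on compact metric spaces. \emph{J. Complexity} 28, 2012.
\bibitem{DSW} S. De Marchi, R. Schaback and H. Wendland. Near-optimal data-independent point locations for radial basis function interpolation. \emph{Adv. Comput. Math.} 23, 2005.
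\bibitem{WSH} T. Wenzel, G. Santin and B. Haasdonk. A novel class of stabilized greedy kernel approximation algorithms: convergence, stability and uniform point distribution. \emph{J. Approx. Theory} 262, 2021.
\bibitem{KS} D. Krieg and M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. \emph{IMA J. Numer. Anal.} 44, 2024.
\bibitem{BDS} J. S. Brauchart, J. Dick, E. B. Saff, I. H. Sloan, Y. G. Wang and R. S. Womersley. Covering of spheres by spherical caps and worst-case error for equal weight cubature in Sobolev spaces. \emph{J. Math. Anal. Appl.} 431, 2015.
\bibitem{Cra} S. B. Crary. Design of computer experiments for metamodel generation. \emph{Analog Integr. Circuits Signal Process.} 32, 2002.
\bibitem{SY} J. Sacks and D. Ylvisaker. Designs for regression problems with correlated errors. \emph{Ann. Math. Statist.} 37, 1966.
\bibitem{Zad} P. L. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. \emph{IEEE Trans. Inform. Theory} 28, 1982.
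\bibitem{BSV} G. Buttazzo, F. Santambrogio and N. Varchon. Asymptotics of an optimal compliance-location problem. \emph{ESAIM Control Optim. Calc. Var.} 12, 2006.
\bibitem{RNS} S. Rota Nodari and S. Serfaty. Renormalized energy equidistribution and local charge balance in 2D Coulomb systems. \emph{Int. Math. Res. Not.}, 2015.
\bibitem{CKM} V. Cohen-Addad, P. N. Klein and C. Mathieu. Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. \emph{SIAM J. Comput.} 48, 2019.
\bibitem{FRS} Z. Friggstad, M. Rezapour and M. R. Salavatipour. Local search yields a PTAS for $k$-means in doubling metrics. \emph{SIAM J. Comput.} 48, 2019.
\bibitem{Hor} L. H\"ormander. The spectral function of an elliptic operator. \emph{Acta Math.} 121, 1968.
\bibitem{DS} T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. \emph{Math. Comp.} 34, 1980.
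\bibitem{NWW} F. J. Narcowich, J. D. Ward and H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. \emph{Math. Comp.} 74, 2005.
\bibitem{ALT} R. Arcang\'eli, M. C. L\'opez de Silanes and J. J. Torrens. An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. \emph{Numer. Math.} 107, 2007.
\bibitem{Yaf} D. Yafaev. Sharp constants in the Hardy--Rellich inequalities. \emph{J. Funct. Anal.} 168, 1999.
\bibitem{Ste} E. M. Stein. \emph{Harmonic Analysis}. Princeton University Press, 1993.
\end{thebibliography}

\appendix

\section{Proof of the Cutoff Lemma}\label{app:cut}

We use three standard facts about operators with symbols in $S^{2\tau}_{1,0}$ \cite[Ch.~VI]{Ste}. They map $H^t$ to $H^{t-2\tau}$. Their commutators with smooth cutoffs have order $2\tau-1$. Off the diagonal, their kernels are bounded by $C\dist(x,y)^{-d-2\tau}$. Each bound depends on finitely many seminorms of the symbol, so it is uniform over the normal charts of $\Omega$.

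\begin{proof}[Proof of Lemma~\ref{lem:cut}]
It suffices to treat scalar functions. The vector statements follow by summation, with the inequalities of H\"older and Minkowski.

Let $\mathsf l(y,\xi)$ be the symbol of $L$ in normal coordinates at $x$, with the volume element included. For $f,v$ supported in $B(x,6r)$, write $\tilde f(y)=f(ry)$. Then
\[
\langle f,v\rangle=r^{-2\nu}\int\tilde v\;\mathsf l_r(y,D)\tilde f\,dy,\qquad \mathsf l_r(y,\xi)=r^{2\tau}\mathsf l(ry,\xi/r).
\]
For $|y|\le7$, the difference $\mathsf l_r-|\xi|^{2\tau}$ is $O(r)$ in every seminorm of $S^{2\tau}_{1,0}$ on $|\xi|\ge1$. It is also $O(r)$ uniformly on $|\xi|\le2$, because $2\tau>1$. Split the symbol smoothly into these two frequency ranges. A bounded symbol with compact support in $(y,\xi)$ defines a Hilbert--Schmidt operator, so the low-frequency part is bounded on $L^2$. On functions supported in a fixed ball, the norms $\|\tilde f\|_{H^\tau}$ and $\|(-\Delta)^{\tau/2}\tilde f\|_2$ are equivalent. This proves (b).

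For the same $f$ and $v$, the high-frequency part of the commutator has order $2\tau-1$, uniformly in $r$. Therefore
\begin{equation}\label{eq:near}
|\langle\chi f,v\rangle-\langle f,\chi v\rangle|\le Cr^{-2\nu}\|\tilde f\|_{H^{\tau-1/2}}\|\tilde v\|_{H^\tau}\le C\big(r^{-\tau}\|f\|_2\big)^\gamma\|f\|^{1-\gamma}\|v\| ,
\end{equation}
where the second step is interpolation.

For (a), the bound on $\|\chi\|$ follows by scaling. On $B(x,4r)$ we use $\|L\chi\|_2\le Cr^{d/2-2\tau}$, and outside we use the kernel bound. Both regions contribute $Cr^{d-2\tau}=Cr^{-2\nu}$ to $\|L\chi\|_1$. The product estimate is the rescaled form of
\[
\|\tilde\chi\tilde f\|_{H^\tau(\R^d)}\le C\big(|\tilde f|_{H^\tau(B(0,3))}+\|\tilde f\|_{L^2(B(0,3))}\big),
\]
where $|\cdot|_{H^\tau}$ is the top-order seminorm.

For (c), let $f$ and $v$ be arbitrary. Put $f_1=\chi_{x,3r}f$ and $f_2=f-f_1$, and split $v$ in the same way. Since $\chi f_2=\chi v_2=0$,
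\[
\langle\chi f,v\rangle-\langle f,\chi v\rangle=\big(\langle\chi f_1,v_1\rangle-\langle f_1,\chi v_1\rangle\big)+\langle\chi f_1,v_2\rangle-\langle f_2,\chi v\rangle .
\]
The bracket is bounded by \eqref{eq:near} and (a). In each of the other two terms the supports are at least $r$ apart. The kernel bound and Cauchy--Schwarz give
\[
|\langle\chi f_1,v_2\rangle|\le Cr^{-2\tau}\|f_1\|_2\|v\|_2,\qquad|\langle f_2,\chi v\rangle|\le C\,\st\,r^{-\tau}\|\chi v\|_2 .
\]
Finally, $r^{-\tau}\|f_1\|_2\le\min(\sa,C\|f_1\|)\le C\sa^\gamma\|f_1\|^{1-\gamma}$, which completes the proof.
\end{proof}

\end{document}
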